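# Timely-Throughput with Imperfect Prediction under a Hard Capacity Constraint: A Sharp Heavy-Traffic Law for Rare False Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much prediction improves timely-throughput when a server can send only a fixed number of packets per slot. We use the error-rate prediction model of Chen and Huang, with users that share a transmission success probability, a prediction window $D$ and a false-alarm probability $\delta$. The system is in heavy traffic, $\delta\to0$, the deadlines have a common order $\tau\gg\ln(1/\delta)$, and some randomness remains unpredictable. In this regime we determine the optimal throughput loss, with its leading constant, for all window sizes. At critical load, prediction acts like a deadline extension of order
$$\min\Big\{D,\ \sqrt{D/\delta},\ \frac{\tau}{\delta\ln(1/\delta)}\Big\}.$$
The optimum is attained by reserving a thin stream of predictions and spending all spare capacity on the *latest* predictions first. By contrast, at critical load, every policy that pre-serves each user's packets in order, including earliest-deadline-first, has an effective deadline of $O(\tau+1/\delta)$, however long the window is.

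## I. Introduction

In streaming, gaming and networked control, a late packet is worthless. The natural performance measure is therefore timely-throughput, the rate of packets delivered by their deadlines [2]. Such systems increasingly forecast demand and serve it early. When capacity is scarce, early service moves work from busy periods to idle ones, but each false alarm consumes capacity that a real packet could have used.

Chen and Huang [1] asked how the benefit of prediction depends on the window, the deadlines and the error rates. They answered the question for a server with an average resource budget and no per-slot limit. Packets then decouple, and for static channels the improvement has the form $\rho^{\tau}(1-\rho^{D})$, with corrections for prediction errors. For a hard capacity constraint, they suggest truncating the decoupled policy and appeal to the asymptotic argument of Singh and Kumar [3]. This leaves open the value of prediction at a fixed capacity, where deadlines are missed because packets compete.

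In this paper we determine that value in heavy traffic, for predictors with rare false alarms. The answer differs in kind from the uncapacitated one. The loss decays polynomially in the window, and prediction can *multiply* the effective deadline.

There is a substantial literature on control with future information. Predictive service is used to reduce queueing delay in [4], [5]. The lookahead needed for admission control is studied in [6], [7], where jobs cannot be served early. Imperfect advance demand information is studied in [8] for production, where finished items are interchangeable, and in [9] for prefetching into a cache.

Besides [1], three works are closest to ours.

- Kruk, Lehoczky, Ramanan and Shreve [10] obtain the heavy-traffic loss of earliest-deadline-first (EDF) without prediction, and prove that EDF minimizes lost work. Our formula has the same form as theirs when $D=0$.
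- Tadrous, Eryilmaz and El Gamal [11] analyze outage exponents of proactive EDF, including prediction errors, as capacity grows.
- Liu, Yeh and Eryilmaz [12] show that spreading pre-service uniformly over uncertain requests can give smaller delay than EDF. Our reserved stream is related to that idea.

We are not aware of an earlier matching converse for deadline loss with false alarms at a fixed capacity. Our contributions, all under Assumption 1 below, are as follows.

(i) We give one explicit formula for the optimal weighted timely-throughput, valid for all window sizes (Theorem 1). The converse covers every policy.

(ii) We give a three-level priority policy that attains the formula asymptotically (Theorem 2).

(iii) We show that, at critical load, in-order pre-service can lose a factor $\Omega(1/(\delta\ln(1/\delta)))$ more packets than the optimum (Theorem 3).

Section II gives the model and Section III the analytical tools. Section IV states the results, and Section V concludes. The longer proofs are in the appendices.

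## II. System Model

A single server serves $N$ users in discrete time, starting empty.

### A. The Traffic and Service Model

In each slot, user $n$ has $A_{\max}$ potential packets. Each is real independently with probability $a_n/A_{\max}$. Put $\bar A=NA_{\max}$. A user $n$ packet that arrives in slot $t$ must be delivered by slot $t+\tau_n-1$. It is *lost* if it expires or is rejected on arrival.

The server makes at most $C$ transmissions per slot. Each succeeds independently with probability $\zeta$, and the outcomes are known at the end of the slot.

### B. The Predictive Service Model

Each potential packet of user $n$ is independently labeled positive with probability $\tilde a_n/A_{\max}$. A positive packet is real with probability $p=1-\delta$, and a negative one with probability $q_n$. Thus
$$a_n=\tilde a_np+(A_{\max}-\tilde a_n)q_n .$$
Put $\tilde a=\sum_n\tilde a_n$. A user with $\tilde a_n=0$ has no predictor.

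At the start of slot $t$, the server sees the labels of slot $t+D$ and learns which packets of slot $t$ are real. A *prediction* is a positive packet due in one of the slots $t+1,\dots,t+D$. The server may transmit arrived packets and predictions. A successfully transmitted prediction is *pre-served*, and it counts as delivered if it turns out to be real. Policies may be randomized and may use the whole observed history.

### C. System Objective

The timely-throughput $x_n$ is $a_n$ minus the long-run loss rate of user $n$. For weights $\beta_n\ge0$, let $\phi^*$ be the supremum of $\sum_n\beta_nx_n$ over policies. Let $L^*$ be the infimum of the total loss rate. Our results hold whether long-run rates are defined by upper or lower limits.

Define
$$\theta=\sum_na_n-C\zeta,\qquad T=\sum_na_n\tau_n,$$
$$\sigma^2=\sum_na_n\Big(1-\frac{a_n}{A_{\max}}\Big)+C\zeta(1-\zeta),$$
$$\sigma_u^2=\sum_n\big[\tilde a_np\delta+(A_{\max}-\tilde a_n)q_n(1-q_n)\big]+C\zeta(1-\zeta).$$
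Here $\theta$ is the excess load, and $T$ is the backlog that the deadlines can absorb. The variance of arrivals minus service is $\sigma^2$, and $\sigma_u^2$ is the part that the labels do not explain. Finally, put
$$r=\frac{\sigma_u^2\ln(1/\delta)}{2T},\qquad \ell=T+\min\Big\{D,\sqrt{\frac D\delta},\frac1{\delta r}\Big\}.\tag{1}$$

All asymptotic notation refers to a sequence of systems satisfying the following conditions.

**Assumption 1.**

(a) $N$, $A_{\max}$, $C$, the $\beta_n$ and the $\tilde a_n$ are fixed, with $\tilde a>0$.

(b) The $q_n$ and $\zeta$ converge, with $\lim q_n<1$, $\lim a_n>0$ and $\lim\sigma_u>0$.

(c) $0<\delta\to0$, $T/\ln(1/\delta)\to\infty$, and $\tau_{\max}/\tau_{\min}$ is bounded.

(d) $\theta=O(1/\ell)$.

The window $D\ge0$ may vary arbitrarily along the sequence. Note that $r\to0$ and $\delta rT\to0$.

### D. Model Discussion

This is the static scenario of [1], with the hard constraint in place of the average budget. Arrival rates, deadlines, weights and false-negative rates may differ across users. Unlike [1], we require $\zeta$, $p$ and $D$ to be common. The condition $\lim\sigma_u>0$ holds, for example, whenever the channel stays unreliable. Condition (d) is the heavy-traffic condition, and it includes the critical load $\theta=0$.

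## III. Scheduling by Net Position

### A. The Balance Equation

Let $P_t$ and $A_t$ be the numbers of positive and real packets of slot $t$. Let $S_t\sim\mathrm{Bin}(C,\zeta)$ count the transmission opportunities of slot $t$ that would succeed. Write
$$A_t-S_t=\theta+g_t+u_t,\qquad g_t=\mathbb E[A_t\mid\text{labels}]-\mathbb EA_t .$$
Then $u_t$ and $g_t$ are centered, with variances $\sigma_u^2$ and $\sigma^2-\sigma_u^2$.

At the end of slot $t$, let $Q_t$ count the arrived packets still waiting, and let $X_t$ count the pre-served predictions not yet due. The *net position* is $Z_t=Q_t-X_t$.

Let $G_t$ count the pre-served predictions due in slot $t$, and let $W_t$ count the false alarms among them. Let $I_t$ be $S_t$ minus the number of packets served, and let $L_t\le2\bar A$ be the number lost. Then
$$Z_t-Z_{t-1}=A_t-S_t+W_t+I_t-L_t.\tag{2}$$
If $\mathcal F_t$ is the history through slot $t$, then $\mathbb E[W_t\mid\mathcal F_{t-1}]=\delta G_t$.

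For a bounded process in a fixed system, let $\langle Y_t\rangle$ be the limit of $k^{-1}\sum_{t\le k}\mathbb EY_t$ along a fixed free ultrafilter. This average is linear, monotone and shift-invariant. The ultrafilter is arbitrary, so our bounds apply to every limit point of the average loss. Events $\mathcal E_t$ hold *with high probability* (w.h.p.) if $\langle\mathbf 1_{\mathcal E_t}\rangle\to1$ along the sequence of systems.

Averaging (2) gives
$$\langle L_t\rangle=\theta+\delta\langle G_t\rangle+\langle I_t\rangle.\tag{3}$$

### B. Three Lemmas

The first lemma adapts the steady-state test-function method [13], [14] to lookahead. Put $M_t=\sum_{s=t+1}^{t+D}g_s$. Adding $M_t$ to $Z_t$ replaces the already known term $g_t$ in (2) by the fresh term $g_{t+D}$.

**Lemma 1.** *Suppose $D=o(\ell^2)$. Let $U_t$ be adapted and bounded in each system, with*
$$U_t-U_{t-1}=\theta+u_t+g_{t+D}+E_t,\qquad |E_t|=O(1).$$
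*Put $y_t=U_{t-1}/\ell$. For every fixed bounded $H$ with a bounded Lipschitz derivative,*
$$\Big\langle\frac{\sigma^2}2H'(y_t)+\ell(\theta+E_t)H(y_t)\Big\rangle=o(1)+O(\langle|E_t|\rangle).$$

The second lemma is a finite-buffer overflow bound.

**Lemma 2.** *Let $\chi_t$ be bounded martingale differences in some filtration, with $\mathbb E[e^{\gamma\chi_t}\mid\text{past}]\le e^{\gamma\rho}$ for some $\gamma,\rho>0$. Let $V_t,O_t\ge0$, not necessarily adapted, satisfy $V_0=0$ and*
$$V_t+O_t\le(V_{t-1}+\chi_t-\rho)^+ .$$
*If $O_t>0$ implies $V_t\ge k$, where $k>0$, then $\langle O_t\rangle\le\rho/(e^{\gamma k}-1)$.*

The third lemma explains the rate $r$: a policy with very small loss must pre-serve at least this fast nearly all the time. Let $X_t^{(m)}$ count the predictions pre-served by the end of slot $t$ and due in $(t,t+m]$.

**Lemma 3.** *Suppose $\langle L_t\rangle=O(\delta r)$ and $\theta=O(\delta r)$. Let $m=\lceil T/r\rceil$. For every $\varepsilon>0$, we have $X_t^{(m)}\ge(1-\varepsilon)T$ w.h.p. In particular, $\langle G_t\rangle\ge(1-o(1))r$.*

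*Proof of Lemmas 1–3.* See Appendix A. ∎

## IV. The Optimal Timely-Throughput

Write $x^-=\max\{-x,0\}$, read $0/0$ as $0$, and define
$$\Lambda=\frac{\sigma^2}{2}\left[\int_{-\tilde aD}^{T}\exp\Big(-\frac2{\sigma^2}\int_z^T\Big[\theta+\delta\max\Big\{r,\frac{x^-}D\Big\}\Big]dx\Big)dz\right]^{-1}.\tag{4}$$

**Theorem 1.** *Under Assumption 1,*
$$L^*=\Lambda+o(1/\ell),\qquad \phi^*=\sum_n\beta_na_n-\Lambda\min_n\beta_n+o(1/\ell).$$

*Proof.* Appendix C shows that every policy has total loss at least $\Lambda-o(1/\ell)$. Theorem 2, applied to a user of least weight, gives the matching bounds. ∎

**Remark 1.** The quantity $\Lambda$ is the overflow rate at $T$ of a diffusion reflected on $[-\tilde aD,T]$. Its drift is the excess load plus $\delta$ times the pre-service rate. That rate has two lower bounds. A pre-served packet falls due within $D$ slots, so holding $x$ of them requires rate $x/D$. Packets due far in the future give no protection against a burst now, and this forces rate $r$. The theorem says that only the larger of the two must be paid.

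### A. The Optimal Scheduling Policy

The *reserve-and-refill* policy has a margin $\eta\in(0,1/4)$ and a designated user $n^*$. Put
$$r_0=(1+3\eta)r,\qquad K=(1-\eta)T,\qquad \bar J=T/\sqrt{\ln(1/\delta)} .$$

*Reservation.* When the labels of slot $s$ appear, reserve $R_s$ of its predictions, chosen by a fixed rule, where $J_0=0$ and
$$d_s=r_0+\frac{g_s}p,\qquad R_s=\lceil d_s-J_{s-1}\rceil^+,\qquad J_s=\min\{\bar J,\ J_{s-1}+R_s-d_s\}.\tag{5}$$
This stream has rate about $r_0$, and it cancels the predictable fluctuations of the arrivals. Far enough along the sequence we have $R_s\le P_s$, because $J_{s-1}\ge0$, $r_0\to0$, and $g_s/p\le P_s-\sum_n(1-q_n/p)\tilde a_n$.

*Transmission.* Send the first $C$ unserved packets in the following order:

1. arrived packets, earliest deadline first;
2. reserved predictions, earliest due slot first;
3. all other predictions, **latest** due slot first.

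*Admission.* If $Q_{t-1}\ge K$, reject the unserved arrivals of user $n^*$ in slot $t$.

The policy can be run with a shorter window $D'\le D$ by ignoring more distant labels. Let $\bar D=\lceil\delta^{-3/2}r^{-2}\rceil$.

**Theorem 2.** *Under Assumption 1, fix any user $n^*$. For each system, one can choose $\eta$ and $D'\in\{0,\min\{D,\bar D\}\}$ so that reserve-and-refill has total loss at most $\Lambda+o(1/\ell)$, and every user other than $n^*$ has loss $o(1/\ell)$.*

*Proof.* See Appendix D. ∎

### B. Throughput Improvement

Let $D^*=1/(\delta r^2)$.

**Corollary 1.** *Under Assumption 1 with $\theta=0$, we have $L^*\sim\sigma^2/(2(T+\Delta))$, where*
$$\Delta=\int_0^{\tilde aD}\exp\Big(-\frac{2\delta}{\sigma^2}\int_0^z\max\{r,x/D\}\,dx\Big)dz .$$
*The extension $\Delta$ has three regimes:*

| Window | Asymptotic value of $\Delta$ |
|---|---|
| $D\ll1/\delta$ | $\tilde aD$ |
| $1/\delta\ll D\ll D^*$ | $\dfrac\sigma2\sqrt{\pi D/\delta}$ |
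| $D\gg D^*$ | $\dfrac{\sigma^2}{\sigma_u^2}\cdot\dfrac{T}{\delta\ln(1/\delta)}$ |

*Proof.* Since $\delta rT\to0$, the outer integral in (4) is asymptotic to $T+\Delta=\Theta(\ell)$. The additive error in Theorem 1 is therefore a relative error $o(1)$. For the three rows, rescale $z$ by $D$, $\sqrt{D/\delta}$ and $1/(\delta r)$, respectively, and apply dominated convergence. ∎

Without prediction the loss is asymptotic to $\sigma^2/(2T)$. A long window multiplies it by $(\sigma_u^2/\sigma^2)\,\delta\ln(1/\delta)$, and no further lookahead helps to first order.

### C. Influence of Prediction Accuracy

The variance $\sigma^2$ depends only on the true traffic and the channel. In the middle regime, the predictor therefore matters to first order only through $D/\delta$. Halving the false-alarm probability is worth as much as doubling the window. The fraction of traffic that is predicted drops out, as long as it stays fixed and positive. In particular, a predictor for one user is as good as predictors for all of them.

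False negatives matter in the other two regimes, through $\tilde a$ and $\sigma_u^2$, respectively.

### D. In-Order Pre-Service

Call a policy *in-order* if, whenever it sends a prediction, it also sends every unserved prediction of the same user with an earlier due slot. The class contains EDF and every policy that serves each user's predictions first-in-first-out. Such policies may idle, reject packets and inspect the whole window.

**Theorem 3.** *Under Assumption 1 with $\theta=0$, every in-order policy has loss $\Omega\big(1/(T+1/\delta)\big)$, uniformly in $D$.*

*Proof.* See Appendix E. ∎

For $T\ge1/\delta$, in-order pre-service thus gains at most a constant factor over having no predictor. If also $D\gg D^*$, its loss exceeds the optimum by a factor $\Omega(1/(\delta\ln(1/\delta)))$.

## V. Conclusion

We determined the value of imperfect prediction for a capacity-limited server in heavy traffic with rare false alarms. At critical load, the effective deadline extension grows linearly in the window, then as a square root, and finally saturates at order $\tau/(\delta\ln(1/\delta))$. In general, reaching the optimum requires pre-serving out of order. The results are asymptotic, and we have not quantified the rate of convergence. Markov channels and user-dependent $\zeta$, $p$ and $D$ remain open.

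## Appendix A: Proofs of Lemmas 1–3

Throughout the appendices, $c$ denotes a positive constant that may change from line to line.

*Proof of Lemma 1.* Let $h'=H$ and $\xi_t=u_t+g_{t+D}$. Taylor's formula gives
$$\ell^2[h(y_{t+1})-h(y_t)]=\ell H(y_t)(\theta+\xi_t+E_t)+\tfrac12H'(y_t)\xi_t^2+O(|E_t|+1/\ell).$$
The left side averages to zero. Given $\mathcal F_{t-1}$, the variable $\xi_t$ is centered. If $D=0$, its conditional variance is $\sigma^2$ and we are done.

If $D\ge1$, the conditional variance is $\sigma^2+v_t$, where $v_t$ is a bounded centered function of the labels of slot $t$. Put $\tilde M_t=\sum_{s=t+1}^{t+D}v_s$. Then $v_t=v_{t+D}+\tilde M_{t-1}-\tilde M_t$, and $v_{t+D}$ is independent of $y_t$. Hence
$$\langle H'(y_t)v_t\rangle=\big\langle[H'(y_{t+1})-H'(y_t)]\tilde M_t\big\rangle=O(\sqrt D/\ell)=o(1).\qquad∎$$

*Proof of Lemma 2.* Define $\bar V_0=0$ and
$$\bar V_t=\min\{k,(\bar V_{t-1}+\chi_t-\rho)^+\},\qquad \bar O_t=(\bar V_{t-1}+\chi_t-\rho-k)^+ .\tag{6}$$
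By joint induction,
$$V_t+\sum_{s\le t}O_s\le\bar V_t+\sum_{s\le t}\bar O_s,\qquad \sum_{s\le t}O_s\le\sum_{s\le t}\bar O_s .$$
The first inequality follows from the two recursions. The second is inherited when $O_t=0$. When $O_t>0$, it follows from the first, because $V_t\ge k\ge\bar V_t$.

The function $f(v)=e^{\gamma v}-\gamma v$ is convex and minimized at $0$. Therefore
$$\mathbb E\big[f(\bar V_t)+f'(k)\bar O_t\big]\le\mathbb Ef(\bar V_{t-1}+\chi_t-\rho)\le\mathbb Ef(\bar V_{t-1})+\gamma\rho .$$
Averaging over $t$ proves the bound. ∎

*Proof of Lemma 3.* For any $m\ge\tau_{\max}$, let $\Sigma_t^{(m)}$ be the number of real packets that arrive after $t$ with deadline at most $t+m$, minus $\sum_{s=t+1}^{t+m}S_s$. Each such packet is pre-served by slot $t$, served in $(t,t+m]$, or lost in $(t,t+m]$. Thus
$$\sum_{s=t+1}^{t+m}L_s\ge\Sigma_t^{(m)}-X_t^{(m)},\qquad \mathbb E\Sigma_t^{(m)}=\theta m-T+O(1).\tag{7}$$

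For $m=\lceil T/r\rceil$ we have $\tau_{\max}=o(m)$, $\sqrt m=o(T)$ and $\theta m=o(T)$. Condition on $\mathcal F_t$ and on all labels through slot $t+m$. Then $X_t^{(m)}$ is fixed, and $\Sigma_t^{(m)}$ is a sum of independent bounded variables. By Chebyshev's inequality for the labels, w.h.p. its conditional mean is $-T+o(T)$ and its conditional variance is $(1+o(1))\sigma_u^2m$.

We use Kolmogorov's lower exponential bound [15, Thm. 5.2.2]. It states that a centered sum of independent, uniformly bounded variables with variance $s^2$ exceeds $xs$ with probability at least $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $x/s\to0$. Here $x=\Theta(\sqrt{\ln(1/\delta)})$ and $x/s=\Theta(\ln(1/\delta)/T)$. For $\varepsilon\in(0,1/2)$, the conditional probability that $\Sigma_t^{(m)}\ge(1-\varepsilon)T$ is therefore at least
$$\exp\Big(-(1+o(1))\frac{(2-\varepsilon)^2T^2}{2\sigma_u^2m}\Big)=\delta^{(1-\varepsilon/2)^2+o(1)}\ge\delta^{1-\varepsilon/2}.$$
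By (7),
$$m\langle L_t\rangle\ge\varepsilon T\delta^{1-\varepsilon/2}\Big(\big\langle\mathbf 1\{X_t^{(m)}\le(1-2\varepsilon)T\}\big\rangle-o(1)\Big).$$
The left side is $O(\delta T)$, so the averaged probability tends to zero. The last claim follows from $X_t^{(m)}\le\sum_{s=t+1}^{t+m}G_s$. ∎

## Appendix B: Scaling and Test Functions

It suffices to prove Theorems 1 and 2 along a further subsequence of any subsequence. We may therefore assume that the following limits exist:
$$\frac T\ell\to\alpha,\qquad \frac{\tilde aD}\ell\to\omega,\qquad \theta\ell\to\vartheta,\qquad \delta r\ell\to b_0,\qquad \frac{\delta\ell^2}D\to b_1 .$$
Here $\alpha,b_0\in[0,1]$, $\omega,b_1\in[0,\infty]$, $\vartheta$ is finite, and $\alpha+\omega>0$. In limiting expressions, $\sigma$ denotes its limit.

Put $w(y)=\max\{b_0,b_1y^-\}$, with $\infty\cdot0=0$. For a drift function $b$, define
$$\lambda(b;y_-,y_+)=\frac{\sigma^2}2\Big[\int_{y_-}^{y_+}e^{-\frac2{\sigma^2}\int_y^{y_+}b}\,dy\Big]^{-1}.$$
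Rescaling (4) gives
$$\ell\Lambda\to\lambda:=\lambda(\vartheta+w;-\omega,\alpha).$$
Dominated convergence applies unless $\omega=\infty$, $b_1=0$ and $\vartheta+b_0\le0$. In that case Fatou's lemma gives $\ell\Lambda\to0=\lambda$.

We may also assume that one of two cases holds throughout.

- If $D\le\bar D$, then (1) gives $D/\ell^2=O(1/T+\sqrt\delta)$, so Lemma 1 applies.
- If $D\ge\bar D$, then eventually $\ell=T+1/(\delta r)$. In this case $\alpha=b_1=0$, $b_0=1$, $\omega=\infty$ and $\lambda=(\vartheta+1)^+$.

Let $b$ be bounded, Lipschitz and nonincreasing on $[y_-,y_+]$, with $\lambda'=\lambda(b;y_-,y_+)>0$. We allow $y_-=-\infty$ if $b$ is constant near $-\infty$. Define
$$H(y)=\frac{2\lambda'}{\sigma^2}\int_0^{y-y_-}\exp\Big(-\frac2{\sigma^2}\int_0^xb(y-v)\,dv\Big)dx .\tag{8}$$
This function is nonnegative, and it is nondecreasing because $b$ is nonincreasing. Direct calculation gives
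$$\tfrac{\sigma^2}2H'+bH=\lambda',\qquad H(y_+)=1 .$$
If $y_-$ is finite, then $H(y_-)=0$.

## Appendix C: Proof of the Converse in Theorem 1

Take any sequence of policies. We may assume that $\lambda>0$ and that $\ell\langle L_t\rangle$ is bounded. By (3), $\langle W_t+I_t+L_t\rangle=O(1/\ell)$. Lemma 3 applies whenever $b_0>0$.

If $D\ge\bar D$, then (3) and Lemma 3 give $\ell\langle L_t\rangle\ge\vartheta+1-o(1)$, as required. Assume from now on that $D\le\bar D$. Take $U_t=Z_t+M_t$, so that $E_t=W_t+I_t-L_t$.

**Step 1: the position moves slowly and stays in range.** The backlog $Q_t$ is at most the number of real packets that have arrived and are not past their deadlines. This number has mean at most $T$ and variance $O(T)$. Also $X_t\le\sum_{s=t+1}^{t+D}P_s$ and $\mathbb E|M_t|=O(\sqrt D)=o(\ell)$. Hence, w.h.p., $y_t$ is within $o(1)$ of $Z_t/\ell$ and of the interval $[-\omega,\alpha]$. Doob's inequality gives
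$$\Big\langle\max_{0\le j\le D}|y_{t+j}-y_t|\Big\rangle=O\big(\sqrt D/\ell+D/\ell^2\big)=o(1).\tag{9}$$

**Step 2: a lower bound on waste.** For a fixed integer $i$, put
$$w_i(y)=\max\big\{b_0,\ \min\{b_1,i\}\min\{y^-,i\}\big\}.$$
We claim that every bounded Lipschitz $H\ge0$ satisfies
$$\ell\langle H(y_t)W_t\rangle\ge\langle H(y_t)w_i(y_t)\rangle-o(1).\tag{10}$$
For $D=0$ we have $b_0=0$ and $y_t\ge0$, so the claim is trivial.

For $D\ge1$, let $\Gamma_t=\sum_{s=t+1}^{t+D}G_s$. Then $\Gamma_t\ge X_t\ge Z_t^-$.

If $b_0>0$, then $T=o(\ell)$, so (1) gives $D=\Omega(1/(\delta r^2))$. The length $m=\Theta(\ln(1/\delta)/r^2)$ of Lemma 3 is then $o(D)$. Divide $(t,t+D]$ into blocks of length $m$. By Lemma 3 and Markov's inequality, w.h.p. all but a vanishing fraction of the blocks contribute at least $(1-o(1))T$ to $\Gamma_t$. Thus $\Gamma_t\ge(1-o(1))rD$ w.h.p.

Together, these bounds give $\ell\delta\Gamma_t/D\ge w_i(y_t)-o(1)$ w.h.p. By shift invariance,
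$$\ell\langle H(y_t)W_t\rangle=\frac{\ell\delta}D\Big\langle\sum_{s=t+1}^{t+D}H(y_s)G_s\Big\rangle\ge\Big\langle\min_{t<s\le t+D}H(y_s)\cdot\min\Big\{\frac{\ell\delta\Gamma_t}D,w_i(y_t)\Big\}\Big\rangle .$$
Both factors on the right are bounded, so (9) yields (10).

**Step 3: the test function.** Let $\lambda_i=\lambda(\vartheta+w_i;-\omega,\alpha)$. For large $i$ its defining integral is finite, and $\lambda_i\to\lambda$ by dominated convergence.

Take the function (8) for $b=\vartheta+w_i$ on $[-\omega,\alpha]$. Extend it to $\mathbb R$ with a bounded Lipschitz derivative and values in $[-\varepsilon,1+\varepsilon]$, and then add $\varepsilon$. The resulting $H$ satisfies $0\le H\le1+2\varepsilon$ and
$$\tfrac{\sigma^2}2H'+(\vartheta+w_i)H\ge\lambda_i-\varepsilon|\vartheta|\quad\text{on }[-\omega,\alpha].$$
Lemma 1, (10), Step 1 and $I_t\ge0$ now give
$$(1+2\varepsilon)\,\ell\langle L_t\rangle\ge\ell\langle H(y_t)L_t\rangle\ge\lambda_i-\varepsilon|\vartheta|-o(1).$$
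Let $\varepsilon\to0$ and then $i\to\infty$. ∎

## Appendix D: Proof of Theorem 2

Replacing $D$ by $\min\{D,\bar D\}$ does not change the limits in Appendix B. If $b_1=\infty$, then $\ell\sim T$ and $\lambda=\lambda(\vartheta;0,1)$. In that case we use window $0$, set $\omega=0$ and $w=0$, and omit every term below that involves predictions. Otherwise we have $1\le D=o(\ell^2)$ and $b_1<\infty$.

Fix $\varepsilon>0$. Choose finite $y_-,y_+$ with $-\omega<y_-<y_+<\alpha$ and
$$\lambda'=\lambda(\vartheta+w;y_-,y_+)\le\lambda+\varepsilon .$$
Extend the function (8) by $0$ on the left and by $1$ on the right. Its left derivative at $y_+$ is nonnegative, so $\vartheta+w\le\lambda'$ on $[y_+,\infty)$. Thus $\frac{\sigma^2}2H'+(\vartheta+w)H\le\lambda'$ almost everywhere.

Mollify this function, moving $y_\pm$ slightly outward but keeping them inside $(-\omega,\alpha)$. Since $w$ is Lipschitz, we obtain a smooth $H:\mathbb R\to[0,1]$ with
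$$H=0\text{ on }(-\infty,y_-],\qquad H=1\text{ on }[y_+,\infty),\qquad \tfrac{\sigma^2}2H'+(\vartheta+w)H\le\lambda+2\varepsilon .\tag{11}$$
Fix $\eta<\min\{\varepsilon,1/4\}$ such that $(1-\eta)\alpha-2\eta>y_+$.

Steps 1–3 show that almost all losses are rejections made when $X_{t-1}=0$. Steps 4 and 5 bound the waste. Step 6 applies Lemma 1.

**Step 1: the reserved stream.** Write (5) as
$$R_s=r_0+g_s/p+J_s-J_{s-1}+\kappa_s,\qquad\kappa_s\ge0.\tag{12}$$
If $R_s>0$, then $J_s<1$ and $\kappa_s=0$. If $R_s=0$, then $J_s+\kappa_s=J_{s-1}-d_s$. Lemma 2 therefore applies with
$$V_s=(J_s-1)^+,\quad O_s=\kappa_s,\quad \chi_s=-g_s/p,\quad \rho=r_0,\quad k=\bar J-1 .$$
Hoeffding's lemma allows $\gamma=cr_0$. Since $r_0\bar J\to\infty$, we get $\langle\kappa_s\rangle=o(r)$.

Let $A'_s$ count the real packets of slot $s$ that were not reserved. Define $\chi_s$ from now on by
$$A'_s-S_s=\theta+g_s-pR_s+\chi_s .$$
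Consider the filtration generated by the labels, packet outcomes and channel outcomes of slots up to $s$, with no lookahead. In this filtration, $\chi_s$ is a bounded martingale difference with conditional variance at most $\sigma_u^2$. Put $\rho=pr_0-\theta$. Since $\theta=O(1/T)=o(r)$, we have $\rho\sim r_0$. By (12),
$$A'_s-S_s\le\chi_s-\rho-p(J_s-J_{s-1}).\tag{13}$$

**Step 2: expiries have rate $o(1/\ell)$.** While $Q_{t-1}\ge K$, user $n^*$ is rejected and all transmissions go to arrived packets. The increments of $Q_t$ are then dominated by i.i.d. bounded variables with mean $\theta-a_{n^*}\le-c$. Hence
$$\Pr\{Q_t>(1-\eta/2)T\}=O(e^{-cT}).$$

Fix $t$, and call an arrived packet *urgent* if its deadline is at most $t$. Let $t'=t-\lceil\eta'\tau_{\min}\rceil$, where $\eta'>0$ is a sufficiently small constant. No urgent packet arrives after $t'$.

Suppose at most $C$ urgent packets wait at the end of slot $t'$. Each is then sent in every slot until it leaves. An expiry in slot $t$ has probability at most $C(1-\zeta)^{t-t'}$.

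Otherwise, let $s_0$ be the last slot in $(t-\tau_{\max},t']$ that ends with at most $C$ urgent packets. Set $s_0=t-\tau_{\max}$ if there is none. All transmissions in $(s_0,t']$ go to urgent packets. Let $F(s_0)$ be the number of real packets of these slots with deadline at most $t$, minus $\sum_{s_0<s\le t'}S_s$. There are two possibilities; the means below are computed for a fixed value of $s_0$.

- If $s_0>t-\tau_{\max}$, then $F(s_0)>0$, which forces $s_0\le t-\tau_{\min}$. Its mean is at most $-\tau_{\min}\sum_na_n+C\eta'\tau_{\min}+O(1)$.
- If $s_0=t-\tau_{\max}$, then $F(s_0)>-Q_{s_0}$. Its mean is at most $-T+C\eta'\tau_{\min}+O(1)$.

Outside the event $Q_{t-\tau_{\max}}>(1-\eta/2)T$, each possibility requires a deviation of at least $cT$ in a sum of $O(T)$ independent bounded variables. Hoeffding's inequality and a union bound over $s_0$ give expiry rate $O(Te^{-cT})$. This is $o(1/\ell)$, because $\ell=O(T/\delta)$ and $T\gg\ln(1/\delta)$. Users other than $n^*$ lose packets only by expiry.

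**Step 3: rejections with $X_{t-1}>0$ have rate $o(1/\ell)$.** Let $O_t$ count these rejections. Let $f_t$ be the largest due slot of any prediction pre-served by slot $t$, or $0$ if there is none. Then $X_{t-1}>0$ exactly when $f_{t-1}\ge t$.

Let $\hat Q_t$ be $Q_t$ plus the number of unserved reserved predictions due in $(t,f_t]$. Define
$$V_t=(\hat Q_t+pJ_t-p\bar J-C-\bar A)^+\,\mathbf 1\{f_t\ge t\}.$$
If $O_t>0$, then $Q_t\ge K-C-\bar A$, so $V_t\ge k:=K-\bar J-2C-2\bar A$. We verify the recursion of Lemma 2 in three cases.

- If $f_t>f_{t-1}$, fewer than $C$ packets preceded the newly pre-served prediction in priority. Thus $\hat Q_t\le C+\bar A$, and $V_t=O_t=0$.
- If $f_t=f_{t-1}<t$, then $V_t=O_t=0$ by definition.
- If $f_t=f_{t-1}\ge t$, every unserved reserved packet of slot $t$ was already counted in $\hat Q_{t-1}$. If fewer than $C$ counted packets are available for transmission, then $V_t=O_t=0$. Otherwise they receive all transmissions, so $\hat Q_t+O_t\le\hat Q_{t-1}+A'_t-S_t$, and (13) gives the recursion.

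Since $\chi_t$ is bounded and $\rho\to0$, we may take $\gamma=(1-o(1))2\rho/\sigma_u^2$. Then
$$\gamma k=(1-o(1))(1+3\eta)(1-\eta)\ln(1/\delta)\ge(1+\eta)\ln(1/\delta).$$
Lemma 2 gives $\langle O_t\rangle=O(r\delta^{1+\eta})=o(1/\ell)$.

**Step 4: the number of booked predictions.** Call a prediction *booked* if it is reserved or pre-served. Let $Y_t$ count the booked predictions due after $t$. We claim that
$$Y_t\le\max\{r_0D,Z_t^-\}+e_t,\qquad e_t\ge0,\qquad\langle e_t\rangle=o(\ell+rD).\tag{14}$$

If all booked predictions are reserved, then (12) gives
$$Y_t\le r_0D+|M_t|/p+\bar J+\sum_{s=t+1}^{t+D}\kappa_s .$$

Otherwise, a third-priority packet was sent in $(t-D,t]$. The quantity $B_s=Y_s+Z_s$ counts the waiting packets of the first two priorities. So there is a last slot $s_0\in(t-D,t]$ with $B_{s_0}<C$. For $s_0<s\le t$, (12) and (13) give
$$\begin{aligned}B_s-B_{s-1}&\le R_{s+D}+A'_s-S_s\\&\le\delta r_0+\theta+\chi_s+\frac{g_{s+D}}p+\kappa_{s+D}+(J_{s+D}-J_{s+D-1})-p(J_s-J_{s-1}).\end{aligned}$$
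Sum this inequality, and bound the sums of $\chi$ and $g$ separately by Doob's inequality. Then use $Y_t\le Z_t^-+B_t$.

In both cases the error has average
$$O\big(\sqrt D+\bar J+D(\delta r+|\theta|+\langle\kappa_s\rangle)\big)=o(\ell+rD),$$
which proves (14).

**Step 5: refills occur near the far end of the window.** The *age* of a prediction is the number of slots since its label appeared. Let $\Psi_t$ be $\delta/D$ times the total age of the unreserved predictions pre-served in slot $t$. We claim that
$$\ell\langle\Psi_t\rangle=o(1+\ell\langle L_t\rangle).\tag{15}$$

Put $j=\lceil\sqrt\delta D\rceil\le D$. By (3), predictions of age below $j$ contribute at most
$$\sqrt\delta\,\delta\langle G_t\rangle\le\sqrt\delta\,(\langle L_t\rangle+|\theta|)$$
to $\langle\Psi_t\rangle$. Call the remaining unreserved pre-services *old*.

Consider a block $(s_0,s_0+j]$, and let $t$ be its last slot with an old pre-service. Every prediction pre-served as old in the block was revealed by slot $s_0$. It has lower priority than all arrived packets and all predictions revealed in $(s_0,t]$. Fewer than $C$ of those packets can therefore remain after slot $t$.

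The predictions revealed in $(s_0,t]$ are not yet due. Also, at least $A_s-P_s$ packets arrive unserved in slot $s$. Counting services in $(s_0,t]$ shows that the number of old pre-services in the block is at most
$$C+\sum_{s_0<s\le t}(S_s-A_s+P_s-P_{s+D}+L_s).$$
By Doob's inequality, old pre-services have rate at most $O(j^{-1/2})+|\theta|+\langle L_t\rangle$. Each contributes at most $\delta$ to $\Psi_t$. Finally,
$$\ell\delta/\sqrt j\le\delta^{1/4}\sqrt{\delta\ell^2/D}\to0,$$
because $b_1<\infty$. This proves (15).

**Step 6: the drift argument.** We add two corrections to $Z_t+M_t$.

The first spreads the expected waste of a prediction over its time in the window. Let $\Phi_t$ be $\delta/D$ times the total age of the booked predictions due after $t$. Then $0\le\Phi_t\le\delta Y_t$. Each booked prediction ages by one per slot and leaves at age $D$. Hence
$$\Phi_t-\Phi_{t-1}\le\frac\delta DY_{t-1}-\delta G_t+\Psi_t,\qquad|\Phi_t-\Phi_{t-1}|=O(\delta).\tag{16}$$

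The second removes the lower tail of $M_t$. Let $\nu_s$ be the overflow in (6) with noise $-g_s$, drift parameter $\eta\ell/D$ and size $\eta\ell$. Put $M'_t=\sum_{s=t+1}^{t+D}\nu_s$. Summing (6) over the window gives $M_t+M'_t\ge-2\eta\ell$. With $z=\ell^2/D\to\infty$, Lemma 2 and Hoeffding's lemma give
$$\ell\langle\nu_s\rangle\le\frac{\eta z}{e^{c\eta^2z}-1}\to0 .$$

Set $U_t=Z_t+M_t+M'_t+\Phi_t$ and $y_t=U_{t-1}/\ell$. We need three estimates.

*Losses.* A rejection with $X_{t-1}=0$ has $U_{t-1}\ge K-2\eta\ell$, so $H(y_t)=1$. By Steps 2 and 3,
$$\ell\langle L_t\rangle\le\ell\langle H(y_t)L_t\rangle+o(1).\tag{17}$$

*Idleness.* If $I_t>0$, fewer than $C$ packets are available. Then
$$U_{t-1}\le O(1)-p\sum_{s=t}^{t+D-1}P_s+M_{t-1}+M'_{t-1}.$$
Since $y_->-\omega$, having $H(y_t)>0$ as well requires either a label fluctuation or $M'_{t-1}$ to exceed $c\max\{D,\ell\}$. The first event has probability $O(e^{-c\ell})$ by Hoeffding's inequality. The second has averaged probability $O(\langle\nu_s\rangle)$ by Markov's inequality. Thus
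$$\ell\langle H(y_t)I_t\rangle=o(1).\tag{18}$$

*Waste.* We have $Z_t^-\le U_t^-+|M_t|+M'_t+\delta Y_t$ and $\langle|M_t|+M'_t\rangle=o(\ell)$. By (14),
$$(1-\delta)Y_{t-1}\le\max\{r_0D,\ell y_t^-\}+e'_t,\qquad e'_t\ge0,\qquad\langle e'_t\rangle=o(\ell+rD).$$
Multiply by $H(y_t)\ell\delta/D$. The factor $y_t^-$ is bounded where $H>0$, and both $\delta\ell^2/D$ and $\delta r\ell$ are bounded. Using (15), (16) and $b_0\le1$, we obtain
$$\ell\big\langle H(y_t)(W_t+\Phi_t-\Phi_{t-1})\big\rangle\le\langle H(y_t)w(y_t)\rangle+3\eta+o(1+\ell\langle L_t\rangle).\tag{19}$$

Now apply Lemma 1 with
$$E_t=W_t+I_t-L_t+\Phi_t-\Phi_{t-1}+\nu_{t+D}-\nu_t .$$
This term is uniformly bounded, and (3) gives $\langle|E_t|\rangle\le2\langle L_t\rangle+o(1)$. Combining the lemma with (11) and (17)–(19) yields
$$\ell\langle L_t\rangle\le\lambda+2\varepsilon+3\eta+o(1+\ell\langle L_t\rangle).$$
Hence $\limsup\ell\langle L_t\rangle\le\lambda+5\varepsilon$. Since $\varepsilon$ was arbitrary, this bound and Step 2 prove the theorem. ∎

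## Appendix E: Proof of Theorem 3

Let $j=\lceil T+1/\delta\rceil$. We distinguish two cases.

First suppose $\langle\mathbf 1\{X_t\le\bar Aj\}\rangle\ge1/2$. Apply (7) with $m=j^2$, conditioning on $\mathcal F_t$ and on the labels through slot $t+m$. With probability at least $3/4$, the conditional mean of $\Sigma_t^{(m)}$ is at least $-O(j)$ and its conditional variance is at least $\sigma_u^2j^2/2$. On this event, the Berry–Esseen theorem shows that $\Sigma_t^{(m)}\ge(\bar A+1)j$ with conditional probability at least $c$. Since $X_t^{(m)}\le X_t$, (7) gives $j^2\langle L_t\rangle\ge cj/4$.

Now suppose $\langle\mathbf 1\{X_t>\bar Aj\}\rangle\ge1/2$. When $X_t>\bar Aj$, some user $n$ has more than $A_{\max}j$ pre-served predictions outstanding. Thus $\tilde a_n>0$, and one of these predictions is due after $t+j$. When it was sent, fewer than $C$ earlier predictions of user $n$ were unserved. So all but at most $C$ of that user's predictions due in $(t,t+j]$ are pre-served.

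W.h.p., every user with $\tilde a_n>0$ has at least $\tilde a_nj/2$ positive labels in this interval. Therefore $\langle G_t\rangle\ge\langle X_t^{(j)}\rangle/j\ge c$, and (3) gives $\langle L_t\rangle\ge c\delta\ge c/j$.

In both cases $\langle L_t\rangle=\Omega(1/j)$, with constants that do not depend on $D$ or on the policy. ∎
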